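# ESTIMATING THE FULL SLD GEOMETRY OF NOISY SHALLOW CIRCUITS: OPTIMAL LOGARITHMIC SHOT COST ON CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a noisy circuit, quantum natural gradient (QNG) preconditions with the symmetric-logarithmic-derivative (SLD) quantum Fisher information matrix of a mixed state. A recent construction replaces this matrix by a regularized block-diagonal approximation, and estimates the approximation on $n$ qubits with $O(n\varepsilon^{-2}\log(n/\delta))$ shots. We show that at bounded depth the full matrix can be estimated instead. We allow unknown invertible gate noise together with a fixed amount of output depolarization, which covers gate-local Pauli–Lindblad noise with positive rates. On chains, rings and strips, at every positive noise strength, $O(\varepsilon^{-2}\log(n/\delta))$ shots with single-qubit Pauli measurements give the full matrix to operator-norm error $\varepsilon$ with probability $1-\delta$. We prove a matching lower bound for adaptive and collective measurements. On chains, the classical running time is nearly linear in $n$. On every bounded-degree graph, $O(n\varepsilon^{-2}\log(n/\delta))$ shots give the full matrix, and $O(\varepsilon^{-2}\log(n/\delta))$ shots give the block-diagonal approximation. The proofs combine a percolation bound on the localization error of the SLD with a stability theorem for the full metric in terms of constant-size marginals.

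## 1 INTRODUCTION

Quantum natural gradient measures a parameter update by its effect on the prepared state (Stokes et al., 2020). When noise makes that state mixed, the relevant metric is the SLD quantum Fisher information matrix (QFIM) (Braunstein & Caves, 1994; Koczor & Benjamin, 2022). Its entries are nonlinear functions of the whole density matrix. Even at constant depth, they need not be determined by the reduced state on the light cones of the gates involved.

Anonymous (2026) avoids this difficulty with a block-local metric, built from reduced states on fixed windows and stabilized by a ridge $\gamma$. The main resource bound of that work (Corollary E.4) is that, for $0<\gamma\le1$,
$$O\!\left(\frac{n}{\gamma^4\varepsilon^2}\log\frac n\delta\right)$$
shots estimate the block-local metric to operator-norm error $\varepsilon$ with probability $1-\delta$. More shots do not reduce the errors caused by the windows, the blocks and the ridge, and no rate is given for the window error.

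In this paper, we improve both the cost and the target of this bound for bounded-depth circuits. Our main result, Theorem 5.2, estimates the **full, unregularized SLD-QFIM** with
$$O\!\left(\frac1{\varepsilon^2}\log\frac n\delta\right)$$
shots. It applies to chains, rings and strips at every positive noise strength, and to every bounded-degree graph at sufficiently strong noise. The dependence on $n$, $\varepsilon$ and $\delta$ is optimal. On the remaining bounded-degree graphs, we obtain the full matrix at the order of cost previously spent on its approximation.

The argument has two parts. First, we bound the Fisher information lost outside a window by a percolation probability. Second, we show that two circuits whose constant-size marginals and tangents agree to accuracy $\nu$ have full metrics that agree to $O(\nu)$. The second part is what gives the rate $\varepsilon^{-2}$. Localization alone would call for windows of radius $O(\log(1/\varepsilon))$, and tomography of those windows costs a further power of $1/\varepsilon$.

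We also improve the bound for the block-local metric itself. On any bounded-degree graph, with arbitrary gate noise, we remove the factor $n$ and reduce $\gamma^{-4}$ to $\gamma^{-2}$. All our upper bounds assume bounded depth, which the earlier corollary does not require.

## 2 RELATED WORK

The closest work is Anonymous (2026); the same construction and bound appear in Naved et al. (2026). We use its variational description of reduced-state SLDs. Other mixed-state QNG methods use Hilbert–Schmidt surrogates (Koczor & Benjamin, 2022; Shi et al., 2026). For general states and a single generator, randomized measurements give converging lower bounds on the Fisher information (Rath et al., 2021; Zhang & Tong, 2025). Wang et al. (2026) block-encode the full QFIM from purified access when the smallest nonzero eigenvalue of the state is inverse polynomial. Our states have full rank, so that eigenvalue is at most $2^{-n}$. We know of no earlier logarithmic shot bound for the full SLD-QFIM of a noisy circuit.

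SLD locality has been studied for Gibbs states (Meng & Shi, 2025). Our localization proof adapts an argument of Chen et al. (2020, Proposition III.2), who use convexity and a forgetful channel component to contract conditional mutual information. We combine it with the exploration procedure of disagreement percolation (van den Berg & Maes, 1994). Cutting a shallow-circuit state into clusters by output depolarization also appears in recent work on state learning (arXiv:2612.11662).

States can be reconstructed from local marginals under various invertibility or reversibility conditions (Baumgratz et al., 2013; Huang et al., 2024; Hu et al., 2026). We borrow the local inversion of light cones from Huang et al. (2024). Our classical representation of tangents is a version of the classical-simulation method in metrology (Demkowicz-Dobrzański et al., 2012), and Lemma C.2 uses the counting of polymer expansions (Kotecký & Preiss, 1986). The measurement schedule consists of standard ingredients: parameter shifts (Schuld et al., 2019), light cones and random Pauli measurements (Huang et al., 2020).

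## 3 BACKGROUND AND SETUP

### 3.1 Circuit model and noise assumptions

Let $\Gamma=(V,E)$ be a graph on $n$ qubits with degree at most $\Delta\ge1$. For $A\subseteq V$, let $A^{+r}$ be the set of qubits within distance $r$ of $A$, and write $x^{+r}=\{x\}^{+r}$. The volumes $\beta_r=\max_x|x^{+r}|$ satisfy $\beta_{r+s}\le\beta_r\beta_s$ and $\beta_r\le(\Delta+1)^r$. The marginal of an operator $X$ is $X_A=\operatorname{tr}_{V\setminus A}X$.

The circuit $\mathcal E$ has $d\ge1$ layers and a known product input $\rho_0$. The gates of a layer act on disjoint vertices or edges. Each gate $g$ is a known unitary followed by an unknown, parameter-independent channel $\mathcal N_g$ on the same qubits. The unitary is either fixed or a Pauli rotation $\exp(i\theta_jG_j)$. Each of the $p$ parameters occurs in one gate, and $x_j$ denotes a qubit of that gate. At most $d$ parameters share the same $x_j$. The output is
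$$\rho=\mathcal D_q^{\otimes n}(\sigma),\qquad \sigma=\mathcal E(\rho_0),\qquad \mathcal D_q(X)=(1-q)X+q\operatorname{tr}(X)\,I/2. \tag{1}$$
One *shot* runs the circuit at a chosen parameter vector and measures the output.

Fix known constants $q\in(0,1)$ and $K>1$. The circuit is **admissible** if every $\mathcal N_g$ is invertible as a linear map and $\|\mathcal N_g^{-1}\|_\diamond\le K$. The noise may be coherent, nonunital and different at every gate.

For example, suppose every qubit meets a gate, and every gate is followed by Pauli–Lindblad noise $\exp\big(\sum_{P\ne I}\lambda_P(P\cdot P-\mathrm{id})\big)$ with unknown rates in $[\eta_-,\eta_+]$, where $\eta_->0$. The generators commute, so a depolarizing factor can be split from the last gate on each qubit. The circuit is then admissible with $q=1-e^{-4\eta_-}$ and $K=e^{30\eta_+}$. This covers the noise model of Anonymous (2026), and its ansatz when the CNOT gates are applied in brickwork order.

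Unless stated otherwise, $c$, $C$, $\nu_0$ and hidden constants are positive and depend only on $\Delta,d,q,K$. They may also depend on $M$ when condition (4) below is assumed. The values of $c$ and $C$ may change between occurrences.

### 3.2 Global and reduced SLD geometry

Fix $\theta$ and put $T_j=\partial_j\rho$. Equation (1) gives $\rho_W\succeq(q/2)^{|W|}I$ for every $W\subseteq V$. Hence there is a unique Hermitian $S_j$ with $T_j=\frac12(\rho S_j+S_j\rho)$. For Hermitian operators and even $m$, define
$$\langle L,L'\rangle_\rho=\operatorname{Re}\operatorname{tr}(\rho LL'),\qquad \|L\|_{m,\rho}=\big(\operatorname{tr}\rho L^m\big)^{1/m},\qquad \|L\|_\rho=\|L\|_{2,\rho}.$$
The full SLD-QFIM is $F_{jk}=\langle S_j,S_k\rangle_\rho$. Write $T(v)=\sum_jv_jT_j$ and $S(v)=\sum_jv_jS_j$. Since $\operatorname{tr}(T(v)L)=\langle S(v),L\rangle_\rho$, every Hermitian $L$ satisfies
$$2\operatorname{tr}(T(v)L)-\operatorname{tr}(\rho L^2)=v^\top Fv-\|S(v)-L\|_\rho^2. \tag{2}$$

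Let $S_j^{(r)}$ be the SLD for $\theta_j$ of the reduced state on $x_j^{+r}$. It has mean zero in $\rho$. It is also the orthogonal projection of $S_j$ onto the Hermitian operators on that window, because both operators have inner product $\operatorname{tr}(T_jL)$ with every such $L$ (compare Anonymous, 2026, Theorem 4.2).

## 4 LOCALITY OF THE FULL SLD GEOMETRY

### 4.1 Localization rate

Declare each qubit *erased* with probability $q$ and *kept* otherwise, independently. A *kept path* is a nonempty sequence of kept qubits in which consecutive qubits are at distance at most $2d$. Define
$$\pi_r=\max_x\ \Pr\big[\text{a kept path joins }x^{+d}\text{ to }V\setminus x^{+r}\big]. \tag{3}$$
In particular, $\pi_r=0$ for $r\ge n$.

**Theorem 4.1 (Percolation bound on the SLD residual).** *For arbitrary gate noise, every parameter $j$ and every $r\ge0$,*
$$\|S_j-S_j^{(r)}\|_\rho^2\le4\pi_r.$$

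**Proposition 4.2 (Decay of the connection probability).** *Let $r\ge d$.*

*(a) If every sphere $\{y:\operatorname{dist}(x,y)=s\}$ has at most $\chi$ qubits, then $\pi_r\le(1-q^{2d\chi})^{\lfloor(r-d)/(2d)\rfloor}$.*

*(b) If $(1-q)\beta_{2d}\le1$, then $\pi_r\le\beta_d\,[(1-q)\beta_{2d}]^{(r-d)/(2d)}$.*

The proofs are in Appendices B.1 and B.2. We call the circuit **subcritical** if, for a constant $M$ independent of $n$,
$$\sum_{r\ge0}\beta_r^{3/2}\pi_r^{1/4}\le M. \tag{4}$$
By part (a), chains, rings and strips of fixed width are subcritical for **every** $q>0$. By part (b), lattices of any fixed dimension are subcritical when $(1-q)\beta_{2d}$ is bounded below one. Every graph of degree at most $\Delta$ is subcritical when $1-q\le(\Delta+1)^{-15d}$.

### 4.2 Score moments and a banded metric

Although $\rho$ has exponentially small eigenvalues, its SLDs obey bounds independent of $n$.

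**Lemma 4.3 (Score moments).** *For an admissible circuit, $\|S_j^{(r)}\|_{\rm op}\le C$ for all $j,r$, and $\|S(v)\|_{4,\rho}\le C\|v\|_2$ for all $v$. In particular, $\|F\|_{\rm op}\le C$.*

Define the Gram matrix and the tail
$$F^{[r]}_{jk}=\langle S_j^{(r)},S_k^{(r)}\rangle_\rho,\qquad t_r=\sum_{a\ge r}\beta_a\pi_a^{1/2}.$$
The matrix $F^{[r]}$ is positive semidefinite. Its entries vanish when $\operatorname{dist}(x_j,x_k)>2r+2d$.

**Corollary 4.4 (Banded approximation).** *For an admissible circuit and a unit vector $v$,*
$$\Big\|S(v)-\sum_jv_jS_j^{(r)}\Big\|_\rho\le Ct_r,\qquad \|F-F^{[r]}\|_{\rm op}\le C(t_r+t_r^2).$$

On a chain, $t_r\le Ce^{-cr}$. Thus $F^{[r]}$ converges exponentially to the full metric, uniformly in $n$, with no remaining cross-block error. Appendices B.3 to B.5 contain the proofs.

### 4.3 Stability under local data

The *local data* $y$ of radius $R$ list the following $O(n)$ numbers:

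- $\operatorname{tr}(\rho P)$, for Pauli strings $P$ supported in some ball $x^{+R}$;
- $\operatorname{tr}(T_jP)$, for each $j$ and Pauli strings $P$ supported in $x_j^{+R}$.

Two admissible circuits that differ only in their gate noise are **$\nu$-close** if their local data of radius $5d$ satisfy $\|y-y'\|_\infty\le\nu$. We write $\mathcal E',\sigma',\rho',T_j',F'$ for the second circuit.

**Proposition 4.5 (Comparison on large windows).** *Let two admissible circuits be $\nu$-close, with $\nu\le\nu_0$, and let $|W|\nu^2\le2$. For Hermitian $L_1,L_2$ supported on $W$ and a unit vector $v$,*
$$\big|\operatorname{Re}\operatorname{tr}\big((\rho'-\rho)L_1L_2\big)\big|\le C\nu\sqrt{|W|}\,\|L_1\|_{4,\rho}\|L_2\|_{4,\rho}, \tag{5}$$
$$\big|\operatorname{tr}\big((T'(v)-T(v))L_1\big)\big|\le C\nu\sqrt{|W|}\,\|L_1\|_{4,\rho}. \tag{6}$$

The norms on the right are weighted by the state. This lets us use the decay from Theorem 4.1 at every scale.

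**Theorem 4.6 (Stability of the full metric).** *Let two admissible circuits be $\nu$-close, with $0<\nu\le\nu_0$.*

*(a) If they are subcritical, then $\|F-F'\|_{\rm op}\le C\nu$.*

*(b) If $n\nu^2\le2$, then $\|F-F'\|_{\rm op}\le C\nu\sqrt n$.*

Both results are proved in Appendix C.

## 5 FINITE-SHOT ESTIMATION

**Measurement schedule.** We shift distant parameters simultaneously and measure every qubit in a random Pauli basis.

**Lemma 5.1 (Parallel acquisition).** *Let $\nu\in(0,1)$ and $\delta\in(0,1/4]$. For arbitrary gate noise and $q\in[0,1)$, a nonadaptive schedule with $O(1)$ parameter vectors and $O(\nu^{-2}\log(n/\delta))$ shots returns $\widehat y$ with $\Pr[\|\widehat y-y\|_\infty\le\nu]\ge1-\delta$. The constants depend only on $\Delta,d,R$.*

**Estimator.** We take $R=5d$ and choose any admissible gate noise whose local data are within $\nu$ of $\widehat y$. The estimate $\widehat F$ is the SLD-QFIM of this fitted circuit, or zero if no fit exists. The individual noise channels need not be identifiable.

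**Resource scaling.** The following is our main result.

**Theorem 5.2 (Shot cost of the full SLD-QFIM).** *Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1/4]$. For every admissible circuit and every $\theta$, nonadaptive single-qubit Pauli measurements give an estimate $\widehat F\succeq0$ with*
$$\Pr\big[\|\widehat F-F\|_{\rm op}\le\varepsilon\big]\ge1-\delta$$
*at the following costs.*

*(a) For subcritical circuits, $O(\varepsilon^{-2}\log(n/\delta))$ shots suffice. This includes chains, rings and fixed-width strips for every $q\in(0,1)$.*

*(b) On a chain, the same shot bound is attained with $n\log(n/\delta)\,\varepsilon^{-O(1)}$ arithmetic operations and an estimate with $O(\log(1/\varepsilon))$ nonzero entries per row.*

*(c) On every graph of degree at most $\Delta$, $O(n\varepsilon^{-2}\log(n/\delta))$ shots suffice.*

**Block-local metric.** We next return to the target of Anonymous (2026). The parameters are partitioned into blocks $\mathcal B_b$ of bounded size, each with a window $w_b$ that is a ball of radius $r$. Let $P_a$ range over the Pauli strings on $w_b$ of weight between $1$ and $k_S$, and put $\overline P_a=P_a-\operatorname{tr}(\rho P_a)I$. The metric is
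$$F_{\rm blk}=\bigoplus_bB_b(A_b+\gamma I)^{-1}B_b^\top,\qquad (A_b)_{aa'}=\langle\overline P_a,\overline P_{a'}\rangle_\rho,\qquad (B_b)_{ja}=\operatorname{tr}(T_jP_a),$$
where $j\in\mathcal B_b$.

**Theorem 5.3 (Shot cost of the block-local metric).** *Allow arbitrary gate noise, $q\in[0,1)$ and $\gamma\in[0,1]$, with $\lambda=\gamma+q^{\beta_r}>0$. For $\varepsilon,\delta$ as above, $O(\lambda^{-2}\varepsilon^{-2}\log(n/\delta))$ shots estimate $F_{\rm blk}$ to operator-norm error $\varepsilon$ with probability at least $1-\delta$. The constant depends only on $\Delta,d,r$ and the block size.*

When $q>0$, this bound stays finite as the ridge is removed.

**Optimality.** The logarithmic bounds cannot be improved in $n$, $\varepsilon$ or $\delta$.

**Theorem 5.4 (Lower bound).** *Let $\delta\le1/4$ and let $\varepsilon$ be sufficiently small in terms of $q,K$. Any $N$-shot protocol that achieves the guarantee of Theorem 5.2 for all admissible circuits on $\Gamma$ has*
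$$N\ge\frac{q(2-q)(1-q)^2}{16\,\varepsilon^2}\log\frac n\delta.$$
*This holds even with adaptive parameter choices and joint measurements across shots. It also holds for $F_{\rm blk}$ with $r=0$ and $\gamma\le1$.*

The results of this section are proved in Appendix D.

**The QNG update.** For a gradient $g$ and $\mu>0$, let $u=(F+\mu I)^{-1}g$ and $\widehat u=(\widehat F+\mu I)^{-1}g$. Then $\widehat u-u=(\widehat F+\mu I)^{-1}(F-\widehat F)u$. On the event in Theorem 5.2, therefore,
$$\|\widehat u-u\|_2\le(\varepsilon/\mu)\,\|u\|_2\qquad\text{for every }g.$$
The estimated metric thus reproduces the regularized full-SLD direction to any prescribed relative accuracy.

## 6 DISCUSSION

For noisy chains of bounded depth, the full SLD geometry has shot complexity $\Theta(\varepsilon^{-2}\log(n/\delta))$. This is the same order as estimating all single-qubit expectations.

The results are asymptotic. Our constants, and the exponent in Theorem 5.2(b), grow rapidly with $d$ and $1/q$, and we make no claim of a practical advantage at present circuit sizes. Some dependence on $q$ is unavoidable (Remark D.1). For general graphs we bound only the shot cost, and the classical computation may take exponential time. We do not know whether logarithmically many shots suffice for the full metric in two or more dimensions at weak noise. Sequential CNOT ladders, whose depth grows with $n$, are also outside our model.

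## A VARIATIONAL AND LIGHT-CONE DETAILS

### A.1 The variational functional

For a state $\tau$ and a Hermitian operator $T$, let
$$\mathcal I(\tau,T)=\sup_{L=L^\dagger}\big\{2\operatorname{tr}(TL)-\operatorname{tr}(\tau L^2)\big\}.$$
By Equation (2), $\mathcal I(\rho,T_j)=\|S_j\|_\rho^2$. The marginals on $x_j^{+r}$ give $\|S_j^{(r)}\|_\rho^2$ in the same way. We use three standard properties.

1. $\mathcal I$ is jointly convex, being a supremum of linear functions.
2. $\mathcal I$ does not increase under a channel $\mathcal N$, because $\mathcal N^*(L^2)\succeq\mathcal N^*(L)^2$. Consequently, adding or discarding a parameter-independent tensor factor leaves it unchanged.
3. If $G$ is a Pauli string, then $\mathcal I(\tau,i[G,\tau])\le4$. Indeed, Cauchy–Schwarz gives $|\operatorname{tr}(i[G,\tau]L)|\le2\|L\|_\tau$, and $4s-s^2\le4$ for all real $s$.

### A.2 Light cones

A map is *supported on* $A$ if it has the form $\mathcal K_A\otimes\mathrm{id}$. All maps below preserve Hermiticity. A *linear circuit* $\mathcal F$ of depth $m\le2d$ is layered as in Section 3.1, but its gates are invertible trace-preserving maps that, together with their inverses, have diamond norm at most $C$. Examples are $\mathcal E$, $\mathcal E^{-1}$ and $\mathcal E^{-1}\mathcal E'$. A final layer of single-qubit maps can be merged into the preceding layer.

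- **(L1)** $(\mathcal FX)_A$ is a linear function of $X_{A^{+m}}$, and $\|(\mathcal FX)_A\|_1\le C^{|A|}\|X_{A^{+m}}\|_1$.
- **(L2)** If $\operatorname{dist}(A,B)>2m$, then $(\mathcal F\rho_0)_{A\cup B}=(\mathcal F\rho_0)_A\otimes(\mathcal F\rho_0)_B$.
- **(L3)** $\sigma_A$ and $\rho_A$ are independent of $\theta_j$ unless $A$ meets $x_j^{+d}$.
- **(L4)** If $\mathcal K$ is supported on $A$, then $\mathcal F\mathcal K\mathcal F^{-1}$ is supported on $A^{+m}$ and has diamond norm at most $C^{|A|}\|\mathcal K\|_\diamond$.

For (L1) to (L3), the gates outside the backward light cone disappear under the partial trace. Invertibility is not needed for these three facts. For (L4), the gates outside the forward light cone cancel their inverses. Each cone contains at most $m\beta_m|A|$ gates.

### A.3 Local replacement

**Lemma A.1 (Local replacement).** *Let $\tau=\mathcal F\rho_0$ for a linear circuit of depth $m$, and let $\mathcal K$ be supported on $A$. There is a map $\mathcal J$ supported on $A^{+2m}$ with*
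$$\mathcal J\tau=\mathcal K\tau,\qquad \|\mathcal J\|_\diamond\le C^{|A|}\|(\mathcal K\tau)_{A^{+2m}}\|_1.$$

*Proof.* By (L4), $\mathcal F^{-1}\mathcal K\mathcal F$ is supported on $B=A^{+m}$. Since $\rho_0$ is a product state,
$$\mathcal F^{-1}\mathcal K\tau=z\otimes(\rho_0)_{V\setminus B},\qquad z=(\mathcal F^{-1}\mathcal K\tau)_B.$$
By (L1), $\|z\|_1\le C^{|A|}\|(\mathcal K\tau)_{A^{+2m}}\|_1$. The map $\mathcal Z(X)=z\otimes\operatorname{tr}_BX$ is supported on $B$ and has diamond norm $\|z\|_1$. Take $\mathcal J=\mathcal F\mathcal Z\mathcal F^{-1}$ and apply (L4). □

## B PROOFS FOR SLD LOCALIZATION

### B.1 Proof of Theorem 4.1

*Proof.* Partition $V$ into kept, erased and undecided sets $V_{\rm k},V_{\rm e},V_{\rm u}$. Apply $\mathrm{id}$, $\mathcal D_1$ and $\mathcal D_q$, respectively, to these qubits of $\sigma$. Let $f$ be the value of $\mathcal I$ for the resulting state and its $\theta_j$-derivative.

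By properties 2 and 3 in Appendix A.1, $f\le4$. When all qubits are undecided, $f=\|S_j\|_\rho^2$. Since $\mathcal D_q=(1-q)\mathrm{id}+q\mathcal D_1$, convexity shows that deciding one undecided qubit with a fresh coin cannot decrease the conditional expectation of $f$.

First decide every qubit outside $x_j^{+r}$. Then, while some undecided qubit is within distance $2d$ of $V_{\rm k}$, decide one such qubit. The procedure ends after at most $n$ decisions, and its final value satisfies $\|S_j\|_\rho^2\le\mathbb Ef$.

At the end, $V_{\rm u}\subseteq x_j^{+r}$ and $\operatorname{dist}(V_{\rm k},V_{\rm u})>2d$. By (L2), the state at every parameter value is
$$\sigma_{V_{\rm k}}\otimes(I/2)^{\otimes V_{\rm e}}\otimes\rho_{V_{\rm u}}.$$
Every qubit of $V_{\rm k}$ is joined to $V\setminus x_j^{+r}$ by a kept path. Hence $V_{\rm k}$ misses $x_j^{+d}$, except with probability at most $\pi_r$. When it does, the first two factors are independent of $\theta_j$ by (L3), and monotonicity gives $f\le\|S_j^{(r)}\|_\rho^2$. Therefore
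$$\|S_j\|_\rho^2\le\|S_j^{(r)}\|_\rho^2+4\pi_r.$$
Since $S_j^{(r)}$ is an orthogonal projection of $S_j$, this is the claim. □

### B.2 Proof of Proposition 4.2

*Proof.* (a) A path in Equation (3) must visit every shell
$$\{y:(2i-1)d<\operatorname{dist}(x,y)\le(2i+1)d\},\qquad 1\le i\le\lfloor(r-d)/(2d)\rfloor.$$
These shells are disjoint. Each is entirely erased with probability at least $q^{2d\chi}$.

(b) A shortest such path has distinct vertices and at least $m=\lceil(r-d)/(2d)\rceil$ steps. There are at most $\beta_d\beta_{2d}^m$ choices for its starting point and first $m$ steps. Each choice is kept with probability at most $(1-q)^m$. □

### B.3 A classical record of the output noise

This construction is used only in the analysis. Choose $q_0\in(0,1)$ with $(1-q_0)^2=1-q$, and write $\mathcal D=\mathcal D_{q_0}^{\otimes n}$. Then $\rho=\mathcal D\mathcal D\sigma$. Let $\Pi_1,\dots,\Pi_6$ be the single-qubit Pauli eigenprojectors. The completely positive maps
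$$\mathcal M_0=(1-q_0)\,\mathrm{id},\qquad \mathcal M_{(s,t)}(X)=\frac{q_0}{18}\operatorname{tr}(\Pi_sX)\,\Pi_t$$
sum to $\mathcal D_{q_0}$, so they form an instrument. Their real span contains every Hermiticity-preserving qubit map. By choosing values on a basis that contains $\mathrm{id}$, we obtain a linear map $\Phi_1$ from qubit maps to real functions of the outcome $a$, such that
$$\sum_a\Phi_1(\mathcal K)(a)\,\mathcal M_a=\mathcal D_{q_0}\mathcal K,\qquad \Phi_1(\mathrm{id})=1.$$

Let $\Phi=\Phi_1^{\otimes n}$. If $\mathcal K$ is supported on $A$, then $\Phi(\mathcal K)$ depends only on the outcomes in $A$, and
$$\|\Phi(\mathcal K)\|_\infty\le C^{|A|}\|\mathcal K\|_\diamond. \tag{7}$$
To see the bound, expand $\mathcal K$ in the $16^{|A|}$ product maps $X\mapsto2^{-|A|}\operatorname{tr}(P'X)P$, where $P,P'$ are Pauli strings. Each coefficient has absolute value at most $\|\mathcal K\|_\diamond$. Also, $\Phi$ is multiplicative on maps with disjoint supports.

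Apply the instrument twice to every qubit of $\sigma$. Let $\xi$ and $\zeta$ be the first and second records, and let $\rho_\omega$ be the state conditioned on $\omega=(\xi,\zeta)$. By construction,
$$\mathbb E\big[\Phi(\mathcal K_2)(\zeta)\,\Phi(\mathcal K_1)(\xi)\,\rho_\omega\big]=\mathcal D\mathcal K_2\mathcal D\mathcal K_1\sigma. \tag{8}$$
In particular, $\mathbb E\rho_\omega=\rho$. By (L2), the records on sets at distance greater than $2d$ are independent. We write $\langle L\rangle_\omega=\operatorname{tr}(\rho_\omega L)$, and $\|\cdot\|_m$ for the $L^m$ norm of a random variable.

Let $\mathcal G_j$ be the conjugate of $i[G_j,\cdot]$ by the part of $\mathcal D\mathcal E$ that follows the $j$-th rotation. Then $\partial_j(\mathcal D\sigma)=\mathcal G_j\mathcal D\sigma$. The gate lies in $x_j^{+1}$ and at most $d-1$ layers follow it, so $\mathcal G_j$ is supported on $x_j^{+d}$ and $\|\mathcal G_j\|_\diamond\le C$. The random variable $s_j=\Phi(\mathcal G_j)(\zeta)$ therefore satisfies
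$$T_j=\mathbb E[s_j\rho_\omega],\qquad \mathbb Es_j=\operatorname{tr}T_j=0,\qquad |s_j|\le C. \tag{9}$$

Greedy coloring splits the parameters into at most $d\beta_{4d}$ classes in which the $x_j$ are more than $4d$ apart. Within a class, the $s_j$ are independent, bounded and centered. Expanding the fourth moment in each class and summing by Minkowski's inequality gives
$$\|s(v)\|_4\le C\|v\|_2,\qquad s(v)=\sum_jv_js_j. \tag{10}$$

### B.4 Proof of Lemma 4.3

*Proof.* Let $S$ be the SLD of $(\rho_W,T(v)_W)$ for any $W$, and let $m$ be even. Multiply the SLD equation by $S^{m-1}$ and take the trace. Equation (9), Hölder's inequality and Jensen's inequality give
$$\operatorname{tr}(\rho S^m)=\operatorname{tr}(T(v)S^{m-1})=\mathbb E\big[s(v)\langle S^{m-1}\rangle_\omega\big]\le\|s(v)\|_m\big(\operatorname{tr}\rho S^m\big)^{(m-1)/m}.$$
Thus $\|S\|_{m,\rho}\le\|s(v)\|_m$. For $W=V$ and $m=4$, apply Equation (10). For $W=x_j^{+r}$ and the $j$-th coordinate direction, let $m\to\infty$. Since $\rho$ has full rank, this gives $\|S_j^{(r)}\|_{\rm op}\le\|s_j\|_\infty\le C$. □

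### B.5 Proof of Corollary 4.4

*Proof.* Put $D_j^0=S_j^{(0)}$ and $D_j^a=S_j^{(a)}-S_j^{(a-1)}$ for $a\ge1$. Set $\pi_{-1}=1$. The increment $D_j^a$ is supported on $x_j^{+a}$ and has mean zero in $\rho$. Since $\pi_n=0$, we have $S_j=\sum_{a=0}^nD_j^a$.

The projections defining $S_j^{(a)}$ are nested, and $\|S_j\|_\rho^2\le4$. Theorem 4.1 and Lemma 4.3 therefore give
$$\|D_j^a\|_\rho^2\le4\pi_{a-1},\qquad \|D_j^a\|_{4,\rho}^4\le\|D_j^a\|_{\rm op}^2\|D_j^a\|_\rho^2\le C\pi_{a-1}. \tag{11}$$
By (L2), $\langle D_j^a,D_k^a\rangle_\rho=0$ when $\operatorname{dist}(x_j,x_k)>2a+2d$. Bounding the row sums of this Gram matrix gives, for $a\ge1$,
$$\Big\|\sum_jv_jD_j^a\Big\|_\rho^2\le4d\,\beta_{2a+2d}\,\pi_{a-1}\le C\beta_{a-1}^2\pi_{a-1}.$$
Summing the square roots over $a>r$ proves the first claim. The second follows from the first, from $\|S(v)\|_\rho\le C$, and from $v^\top F^{[r]}v=\|\sum_jv_jS_j^{(r)}\|_\rho^2$. □

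## C PROOFS FOR METRIC STABILITY

Throughout this appendix the two circuits are $\nu$-close, with $\nu\le\nu_0\le1$. Expanding in Pauli strings and inverting the single-qubit depolarizing maps gives
$$\|(\rho'-\rho)_{x^{+5d}}\|_1,\quad \|(\sigma'-\sigma)_{x^{+5d}}\|_1,\quad \|(T_j'-T_j)_{x_j^{+5d}}\|_1\ \le\ C\nu. \tag{12}$$
We will express the second circuit as a signed reweighting of the noise record of the first.

### C.1 Expansion around the input state

Let $\tau=\mathcal E^{-1}\mathcal E'\rho_0$. It is the output of a linear circuit of depth $2d$ and need not be positive. Define the reset map $\mathcal P_x(X)=(\rho_0)_x\otimes\operatorname{tr}_xX$ and $\mathcal Q_x=\mathrm{id}-\mathcal P_x$. For $A\subseteq V$, put
$$z_A=\Big(\prod_{x\in A}\mathcal Q_x\Big)\tau_A,\qquad z_\emptyset=1.$$
Then $\operatorname{tr}z_A=0$ for $A\ne\emptyset$. By (L2), $z_{A\cup A'}=z_A\otimes z_{A'}$ when $\operatorname{dist}(A,A')>4d$. Expanding $\prod_{x\in B}(\mathcal P_x+\mathcal Q_x)\tau_B$ gives
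$$\sum_{A\subseteq B}z_A\otimes(\rho_0)_{V\setminus A}=\tau_B\otimes(\rho_0)_{V\setminus B}. \tag{13}$$

**Lemma C.1 (Expansion weights).** *With $\kappa=(\Delta+1)^{4d}$, we have $\|z_A\|_1\le C^{|A|}\nu^{\lceil|A|/\kappa\rceil}$.*

*Proof.* Since $\mathcal Q_x\rho_0=0$, we have $\mathcal Q_x\tau=\mathcal Q_x\mathcal E^{-1}(\sigma'-\sigma)$. By (L1) and Equation (12), its marginal on $x^{+4d}$ has trace norm at most $C\nu$. Lemma A.1 gives a map $\mathcal J_x$ supported on $x^{+4d}$ with $\mathcal J_x\tau=\mathcal Q_x\tau$ and $\|\mathcal J_x\|_\diamond\le C\nu$.

Choose greedily $a_1,\dots,a_k\in A$ with pairwise distances greater than $4d$ and $k\ge\lceil|A|/\kappa\rceil$. For $i\ne l$, the maps $\mathcal J_{a_i}$ and $\mathcal Q_{a_l}$ have disjoint supports and commute. By induction,
$$\mathcal Q_{a_k}\cdots\mathcal Q_{a_1}\tau=\mathcal J_{a_1}\cdots\mathcal J_{a_k}\tau.$$
Apply the remaining $\mathcal Q_x$, each of diamond norm at most $2$, and take the marginal on $A$. All these maps are supported in $A^{+4d}$, so
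$$\|z_A\|_1\le2^{|A|}(C\nu)^k\|\tau_{A^{+4d}}\|_1.$$
The last factor is at most $C^{|A|}$ by (L1). □

### C.2 Variance of the reweighting

Let $\mathcal Z_A(X)=z_A\otimes\operatorname{tr}_AX$, and define
$$\mathcal W_A=\mathcal E\mathcal Z_A\mathcal E^{-1},\qquad f_A=\Phi(\mathcal W_A)(\xi),\qquad \Lambda_B=\sum_{A\subseteq B}f_A.$$
By Equation (13), $\sum_{A\subseteq B}\mathcal W_A\sigma=\mathcal E(\tau_B\otimes(\rho_0)_{V\setminus B})$. Since $\mathcal E\tau=\sigma'$, fact (L1) implies
$$\Big(\sum_{A\subseteq B}\mathcal W_A\sigma\Big)_U=\sigma'_U\qquad\text{whenever }U^{+d}\subseteq B. \tag{14}$$

**Lemma C.2 (Reweighting variance).** *For sufficiently small $\nu_0$ and every $B\subseteq V$,*
$$\mathbb E\Lambda_B=1,\qquad \mathbb E(\Lambda_B-1)^2\le\exp(C|B|\nu^2)-1.$$

*Proof.* We have $f_\emptyset=1$. For $A\ne\emptyset$, Equation (8) gives $\mathbb Ef_A=\operatorname{tr}z_A=0$. This proves the first claim.

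By (L4), Equation (7) and Lemma C.1, $f_A$ depends only on the records in $A^{+d}$, and
$$|f_A|\le C^{|A|}\nu^{\lceil|A|/\kappa\rceil}.$$
If $\operatorname{dist}(A,A')>4d$, then $f_{A\cup A'}=f_Af_{A'}$, and the records on $A^{+d}$ and $(A')^{+d}$ are independent.

Call two qubits adjacent when their distance is at most $4d$. For a nonempty set $Z$ that is connected in this sense, let
$$\phi(Z)=\sum_{A\cup A'=Z}\mathbb E[f_Af_{A'}].$$
Group the terms of $\mathbb E\Lambda_B^2=\sum_{A,A'\subseteq B}\mathbb E[f_Af_{A'}]$ by $U=A\cup A'$. Factorization and independence give
$$\mathbb E\Lambda_B^2=\sum_{U\subseteq B}\ \prod_{Z\text{ component of }U}\phi(Z)\ \le\prod_{Z\subseteq B\text{ connected}}\big(1+|\phi(Z)|\big). \tag{15}$$

A term of $\phi(Z)$ vanishes if $A$ or $A'$ is empty. In each of the at most $3^{|Z|}$ other terms,
$$\lceil|A|/\kappa\rceil+\lceil|A'|/\kappa\rceil\ge\max\{2,|Z|/\kappa\}.$$
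Hence $|\phi(Z)|\le C^{|Z|}\nu^{\max\{2,|Z|/\kappa\}}$.

A connected set of size $m$ is traced out from any of its qubits by a walk of $2(m-1)$ steps. So at most $\kappa^{2m}$ such sets contain a given qubit, and
$$\sum_{Z\subseteq B\text{ connected}}|\phi(Z)|\le|B|\sum_{m\ge1}C_1^m\nu^{\max\{2,m/\kappa\}}$$
for a constant $C_1$. If $C_1\nu_0^{1/\kappa}\le1/2$, the right side is at most $C|B|\nu^2$. Substitution in Equation (15) completes the proof. □

### C.3 Proof of Proposition 4.5

*Proof.* Take $\Lambda=\Lambda_B$ with $B=W^{+5d}$. Since $|W|\nu^2\le2$, Lemma C.2 gives
$$\|\Lambda-1\|_2\le C\nu\sqrt{|W|},\qquad \|\Lambda\|_2\le C. \tag{16}$$
By Equations (8) and (14),
$$\operatorname{tr}\big((\rho'-\rho)L_1L_2\big)=\mathbb E\big[(\Lambda-1)\langle L_1L_2\rangle_\omega\big].$$
The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E|\langle L_1L_2\rangle_\omega|^2\le\mathbb E\big[\langle L_1^2\rangle_\omega\langle L_2^2\rangle_\omega\big]\le\|L_1\|_{4,\rho}^2\|L_2\|_{4,\rho}^2.$$
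Together with Equation (16), this proves Equation (5).

For the tangents, let $\mathcal G_j'$ be the map of Appendix B.3 for the second circuit. Then
$$(\mathcal G_j'-\mathcal G_j)\mathcal D\sigma'=\mathcal D^{-1}(T_j'-T_j)+\mathcal G_j\mathcal D(\sigma-\sigma').$$
By Equation (12), the marginal of this operator on $x_j^{+3d}$ has trace norm at most $C\nu$. Apply Lemma A.1 with $\mathcal F=\mathcal D\mathcal E'$, $\mathcal K=\mathcal G_j'-\mathcal G_j$ and $A=x_j^{+d}$. We obtain a map $\mathcal H_j$ supported on $x_j^{+3d}$ with
$$T_j'=\mathcal D(\mathcal G_j+\mathcal H_j)\mathcal D\sigma',\qquad \|\mathcal H_j\|_\diamond\le C\nu. \tag{17}$$
Put $h_j=\Phi(\mathcal H_j)(\zeta)$, so that $|h_j|\le C\nu$.

By (L3), only parameters with $x_j\in W^{+d}$ contribute to Equation (6). Set the other coordinates of $v$ to zero. At most $C|W|$ coordinates remain, so $h(v)=\sum_jv_jh_j$ satisfies $|h(v)|\le C\nu\sqrt{|W|}$.

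For these parameters, Equation (17) expresses $\operatorname{tr}(T_j'L_1)$ as a linear function of the marginal of $\sigma'$ on $W^{+4d}$. Equations (8) and (14) therefore give
$$\operatorname{tr}(T'(v)L_1)=\mathbb E\big[\Lambda\,(s(v)+h(v))\langle L_1\rangle_\omega\big].$$
Subtract $\operatorname{tr}(T(v)L_1)=\mathbb E[s(v)\langle L_1\rangle_\omega]$. By Hölder's inequality, the absolute difference is at most
$$\|\Lambda-1\|_2\,\|s(v)\|_4\,\|L_1\|_{4,\rho}+\|\Lambda\|_2\,\|h(v)\|_\infty\,\|L_1\|_\rho.$$
Equations (10) and (16) now give Equation (6). □

### C.4 Proof of Theorem 4.6

*Proof.* Closeness is symmetric. It therefore suffices to bound $v^\top F'v$ from below for every unit vector $v$.

(b) Use $L=S(v)$ in Equation (2) for the second circuit. This gives
$$v^\top F'v\ge v^\top Fv+2\operatorname{tr}\big((T'(v)-T(v))L\big)-\operatorname{tr}\big((\rho'-\rho)L^2\big).$$
By Lemma 4.3 and Proposition 4.5 with $W=V$, the last two terms have absolute value at most $C\nu\sqrt n$.

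(a) Let $r$ be the largest integer in $[0,n]$ with $\beta_r\le\nu^{-2}$, and put
$$L=\sum_jv_jS_j^{(r)}=\sum_jv_j\sum_{a\le r}D_j^a.$$
If $r=n$, then $t_r=0$. Otherwise $\beta_a\ge\nu^{-2}/(\Delta+1)$ for all $a\ge r$, so condition (4) gives $t_r\le C\nu$. In both cases, Corollary 4.4 gives $\|S(v)-L\|_\rho\le C\nu$.

For a state $\varrho$, write $\operatorname{Cov}_\varrho(L_1,L_2)=\langle L_1,L_2\rangle_\varrho-\operatorname{tr}(\varrho L_1)\operatorname{tr}(\varrho L_2)$. Apply Equation (2) to the first circuit with $L$, which has mean zero in $\rho$. Apply it to the second circuit with $L-\operatorname{tr}(\rho'L)I$. Since tangents are traceless, subtraction gives
$$v^\top(F'-F)v\ge-C\nu^2+2v^\top Xv-v^\top Yv, \tag{18}$$
where
$$X_{jk}=\sum_{a\le r}\operatorname{tr}\big((T_j'-T_j)D_k^a\big),\qquad Y_{jk}=\sum_{a,b\le r}(\operatorname{Cov}_{\rho'}-\operatorname{Cov}_\rho)(D_j^a,D_k^b).$$
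Put $e_a=\beta_a^{1/2}\pi_{a-1}^{1/4}$. Condition (4) implies $\sum_a\beta_ae_a\le1+(\Delta+1)^{3/2}M$.

By (L3), a term of $X_{jk}$ vanishes unless $\operatorname{dist}(x_j,x_k)\le a+d$. By Equations (6) and (11), its absolute value is at most $C\nu e_a$. Every absolute row sum and column sum of $X$ is thus at most
$$C\nu\sum_ad\,\beta_{a+d}\,e_a\le C\nu.$$

By (L2), both covariances in a term of $Y_{jk}$ vanish unless $\operatorname{dist}(x_j,x_k)\le a+b+2d$. For the remaining terms, take $W=x_j^{+a}\cup x_k^{+b}$. Then $|W|\nu^2\le2$ and $|W|\le2\beta_a\beta_b$. By Equations (5) and (11), the second moments differ by at most $C\nu e_ae_b$. The means vanish in $\rho$, and Equation (5) with $L_2=I$ gives $|\operatorname{tr}(\rho'D_j^a)|\le C\nu e_a$. Each term therefore has absolute value at most $C\nu e_ae_b$. Every absolute row sum and column sum of $Y$ is at most
$$C\nu\sum_{a,b}d\,\beta_{a+b+2d}\,e_ae_b\le C\nu\Big(\sum_a\beta_ae_a\Big)^2\le C\nu.$$

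The Schur test gives $\|X\|_{\rm op},\|Y\|_{\rm op}\le C\nu$. Equation (18) completes the proof. □

## D PROOFS FOR FINITE-SHOT ESTIMATION

### D.1 Proof of Lemma 5.1

*Proof.* Split the parameters into at most $d\beta_{R+d}$ classes in which the $x_j$ are more than $R+d$ apart. Run the circuit at $\theta$, and at $\theta\pm\frac\pi4\mathbf 1_J$ for each class $J$. For $j\in J$, fact (L3) shows that the other shifts in $J$ do not affect the marginal on $x_j^{+R}$.

As a function of $\theta_j$, the state is a linear combination of $1$, $\cos2\theta_j$ and $\sin2\theta_j$. Hence, for $P$ supported in $x_j^{+R}$,
$$\operatorname{tr}(T_jP)=\operatorname{tr}\big(\rho(\theta+\tfrac\pi4\mathbf 1_J)P\big)-\operatorname{tr}\big(\rho(\theta-\tfrac\pi4\mathbf 1_J)P\big).$$

In each shot, measure every qubit in an independent, uniformly random Pauli basis. For a string $P$ of weight $k$, record $3^k$ times the product of the outcomes on its support if all $k$ bases match, and zero otherwise. This variable is unbiased for the expectation of $P$ and is bounded by $3^{\beta_R}$. Hoeffding's inequality and a union bound over $O(n)$ expectations show that $O(\nu^{-2}\log(n/\delta))$ shots per parameter vector make every error at most $\nu/2$, with probability at least $1-\delta$. □

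### D.2 Proof of Theorem 5.2

*Proof.* On the event in Lemma 5.1, the true circuit is a valid fit, and every valid fit is $2\nu$-close to it. Part (a) follows from Theorem 4.6(a) with $\nu=c\varepsilon$. Part (c) follows from Theorem 4.6(b) with $\nu=c\varepsilon/\sqrt n$.

For part (b), take $\nu=c\varepsilon$ and describe each noise channel by its Pauli transfer matrix. Channels form a convex body with nonempty interior in the affine space of trace-preserving maps. So the channels on a grid of spacing $c'\nu$ are $O(c'\nu)$-dense among all channels, and there are $\nu^{-O(1)}$ of them. Keep those whose inverse transfer matrix has entries of absolute value at most $2K$. These are admissible with $K$ replaced by a constant multiple of $K$.

The inverse transfer matrix of each true channel has entries of absolute value at most $K$. Each local datum is a Lipschitz function of the $O(1)$ channels in its light cone. For small $c'$, rounding the true channels therefore gives a retained assignment whose data are within $2\nu$ of $\widehat y$.

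On a chain, each of these constraints involves only the gates in an interval of bounded length. Dynamic programming from left to right, storing the assignment on the latest such interval, finds a feasible assignment in $n\nu^{-O(1)}$ operations. The fitted circuit is $3\nu$-close to the true one, so its metric $F'$ is within $\varepsilon/2$ of $F$ for small $c$.

Return the banded matrix $(F')^{[r]}$ with $r=\lceil C\log(1/\varepsilon)\rceil$. By Proposition 4.2(a) and Corollary 4.4, it is within $\varepsilon/2$ of $F'$. It has $O(r)$ nonzero entries per row. Each entry is computed by simulating $O(r+d)$ qubits and solving two linear SLD equations, in $2^{O(r+d)}=\varepsilon^{-O(1)}$ operations. Forming $\widehat y$ takes $O(n)$ operations per shot. □

### D.3 Proof of Theorem 5.3

*Proof.* Use Lemma 5.1 with $R=2r+d$. Row $j$ of $B_b$ vanishes unless $w_b$ meets $x_j^{+d}$, in which case $w_b\subseteq x_j^{+R}$. The entries of $A_b$ are quadratic polynomials in Pauli expectations on $w_b$. Substituting $\widehat y$ therefore gives a symmetric $\widehat A_b$ and a matrix $\widehat B_b$, both with operator-norm error at most $C\nu$.

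Since $\rho_{w_b}\succeq(q/2)^{|w_b|}I$, orthogonality of Pauli strings gives, for every real vector $z$,
$$z^\top A_bz=\operatorname{tr}\Big[\rho_{w_b}\Big(\sum_az_a\overline P_a\Big)^2\Big]\ge q^{|w_b|}\|z\|_2^2.$$
Thus $Q=A_b+\gamma I\succeq\lambda I$. Define
$$U=Q^{-1/2}B_b^\top,\qquad \widehat U=Q^{-1/2}\widehat B_b^\top,\qquad H=Q^{-1/2}(\widehat A_b-A_b)Q^{-1/2}.$$
Then $\|H\|_{\rm op}\le C\nu/\lambda$ and $\|\widehat U-U\|_{\rm op}\le C\nu/\sqrt\lambda$. By Appendix A.1,
$$(U^\top U)_{jj}=\max_z\{2(B_bz)_j-z^\top Qz\}\le\mathcal I(\rho,T_j)\le4.$$
Hence $\|U\|_{\rm op}^2\le4|\mathcal B_b|$, independently of $\gamma$.

Take $\nu=c\lambda\varepsilon$, so that $\|H\|_{\rm op}\le1/2$. The true block is $U^\top U$, and the estimated block is
$$\widehat B_b(\widehat A_b+\gamma I)^{-1}\widehat B_b^\top=\widehat U^\top(I+H)^{-1}\widehat U.$$
Since $\lambda\le2$, they differ by at most $C\nu/\lambda\le\varepsilon$. The norm of a direct sum is the largest norm of its blocks. □

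### D.4 Proof of Theorem 5.4

*Proof.* Start from $|0\rangle^{\otimes n}$ and apply one rotation $\exp(i\theta_jY)$ to each qubit $j$. Put $h=1-q$ and $t=2\varepsilon/h^2$. Under hypothesis $0$, all gate noise is the identity. Under hypothesis $j\in\{1,\dots,n\}$, gate $j$ alone has noise $\mathcal D_t$. For small $\varepsilon$, we have $\|\mathcal D_t^{-1}\|_\diamond\le(1+t)/(1-t)\le K$, so all these circuits are admissible.

At $\theta=0$, qubit $k$ has state $(I+h_kZ)/2$, with $h_k\in\{h,h(1-t)\}$. Its tangent is $-h_kX$ and its SLD is $-2h_kX$. Therefore $F=\operatorname{diag}(4h_k^2)$. With singleton blocks and windows, $F_{\rm blk}=F/(1+\gamma)$. For either target, distinct hypotheses are separated in operator norm by at least $2h^2t=4\varepsilon$.

A shot at any parameter vector can be simulated by drawing independent bits, equal to $1$ with probabilities $(1-h_k)/2$, and rotating the corresponding basis state. The output of any $N$-shot protocol is thus a randomized function of $N$ such bit strings. Let $\mathbb P_j$ be its law under hypothesis $j$. Data processing and the bound of relative entropy by $\chi^2$-divergence give
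$$D(\mathbb P_j\|\mathbb P_0)\le N\frac{h^2t^2}{1-h^2}=\frac{4N\varepsilon^2}{h^2(1-h^2)}.$$

Let $E_j$ be the event that the output is within $\varepsilon$ of target $j$. These events are disjoint and $\mathbb P_0(E_0)\ge1-\delta$. Hence $\mathbb P_0(E_j)\le\delta/n$ for some $j\ge1$, while $\mathbb P_j(E_j)\ge3/4$. Data processing to the indicator of $E_j$ gives
$$D(\mathbb P_j\|\mathbb P_0)\ge\tfrac34\log(n/\delta)-\log2\ge\tfrac14\log(n/\delta).$$
Comparing the two bounds proves the theorem. □

*Remark D.1 (The case $q=0$).* Without output depolarization, no shot bound for the full metric is uniform in the noise and in $\theta$, even for one qubit. The cause is the discontinuity of Fisher information at rank changes (Šafránek, 2017).

Follow $e^{i\theta Y}|0\rangle$ by the dephasing that halves the $X$ and $Y$ Bloch components, and then by $\mathcal D_t$ with $0\le t\le1/2$. These channels have uniformly bounded inverses. For $t=0$ and $0<\theta<\pi/2$, a $Z$ measurement has Fisher information $4$, so $F=4$. For fixed $t>0$, the state has full rank and $F\to(1-t)^2\le1$ as $\theta\to0$. The outputs of an $N$-shot protocol on the two circuits differ in total variation by at most $Nt$. Estimating $F$ to error $1/2$ therefore needs $\Omega(1/t)$ shots, and $t$ can be arbitrarily small.
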